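\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, algorithm, algpseudocode, booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE \bf Harmonic Data Deletion Is Within a Factor $\pi$\\
of the Best in Adaptive RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A context estimator in adaptive reinforcement learning is retrained on
trajectories collected by its own earlier versions. Deleting a random fraction
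of the buffer after every round can improve it, and makes the survival
probability of a trajectory decay exponentially. We ask which survival curve
gives the most accurate estimator for a given buffer size. We answer this for
convex losses and large batches, near an equilibrium of the training loop.
Consider \emph{harmonic deletion}, which discards a trajectory with probability
$1/(k+1)$ after its $k$th use. Its covariance, multiplied by the buffer size,
converges to $\int_0^1(I-xA)^{-1}\Sigma(I-xA)^{-\top}dx$, where $A$ is the
Jacobian of the loop and $\Sigma$ is the sampling covariance. This holds whenever
any survival curve with finite mean stabilizes the loop. Although the rule has
no parameter, its variance in every direction is at most $\pi$ times that of
every such curve, including one tuned to $A$. No such curve guarantees a smaller
factor. In contrast, optimally tuned random deletion can lose an unbounded
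factor. There are also loops on which harmonic deletion converges while random
deletion, sliding windows and keeping all the data diverge.
\end{abstract}

\section{INTRODUCTION}

An agent in adaptive reinforcement learning (RL) acts in an environment whose
dynamics depend on a hidden context. A common design combines a policy that
takes the context as input with an estimator that infers it from the recent
trajectory \cite{yu}. The estimator is trained in rounds. Each round deploys the
current estimator, adds the resulting trajectories to a buffer, and refits. An
estimation error therefore changes the next batch of data, and that batch
influences the estimator for as long as it is stored.

Budhraja, Gangrade, Olshevsky and Saligrama \cite{bgos} found that this
procedure often improves if only a random fraction $\alpha$ of the buffer is
kept after each round. They attribute the gain to the resulting exponential
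survival curve. Their ablation compares deletion methods that use about the
same amount of data, and finds no overall winner. Their theorem concerns the
deletion of one point under fixed train and test distributions, so it does not
compare the methods.

This suggests treating the whole survival curve as the design variable.
\emph{For a given buffer size, how long should a trajectory live, and must one
know the system to decide?} We show that one curve, $1/k$, is nearly the best
for all systems at once. Our contributions are the following:
\begin{enumerate}
\item We compute the limiting covariance of harmonic deletion. It is finite
whenever the Jacobian of the loop has no eigenvalue in $[1,\infty)$. No rule
with finite mean lifetime can stabilize the remaining loops.
\item We prove that tuning such a rule to the system improves on harmonic
deletion by at most a factor $\pi$, and that $\pi$ is exactly the price of not
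knowing the system.
\item We identify when the curve matters. For long mean lifetimes, all curves
give the same error under symmetric contractive feedback, and the harmonic
curve is optimal under normal feedback.
\item For ridge regression we give closed forms that separate harmonic deletion
from random deletion by an unbounded factor.
\end{enumerate}

\section{RELATED WORKS}

The training loop is an instance of dataset aggregation \cite{ross} and of
performative prediction \cite{perdomo}. Cheng and Boots \cite{cheng} showed that
the last iterate of aggregation without deletion converges when a sensitivity
constant is below one and can diverge when it is above one. Khorsandi et al.\
\cite{khorsandi} showed that mixing past distributions enlarges the class of
problems on which retraining converges. The closest statistical results are the
central limit theorems of Li et al.\ \cite{li} and Gao et al.\ \cite{gao}, in
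which each batch is used for one round. At an equilibrium they give the
recursion $V_{t+1}=AV_tA^\top+\Sigma$. Our Lemma~\ref{lem:clt} is a routine
extension to general lifetimes. The new part of this work is the optimization
over lifetimes.

Averaging over past states is a known way to stabilize a fixed point.
Dmitrishin et al.\ \cite{dmitrishin} find the optimal weights for real
multipliers. The stability test through the range of a generating function, and
the obstruction at multipliers in $[1,\infty)$, come from that literature. It is
also known from fractional systems that power-law memory stabilizes some complex
eigenvalues \cite{matignon}. These results are deterministic. A deletion rule
fixes both the weights and the correlations of the sampling noise, and our
bounds rest on the link between the two.

Buffers with polynomially decaying retention are not new; see \cite{hentschel},
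where they are used to follow external drift. Retention after an external change
of dynamics is studied in \cite{yang}, and data-dependent retention for i.i.d.\
streams in \cite{immorlica}. Our result for symmetric feedback resembles the
insensitivity of Erlang's loss formula to the law of the service time
\cite{sevastyanov}. We know of no earlier competitive guarantee for the
estimation error of a deletion rule in a closed training loop.

\section{PROBLEM STATEMENT}

Let $K$ be a universal policy and $\phi_\theta$, $\theta\in\R^d$, a context
estimator. Drawing a context and running $K(\phi_\theta)$ produces a labeled
trajectory $Z$, whose law we denote by $P(\theta)$. The environment enters the
analysis only through the map $P$, which may be any map satisfying the
assumptions of Section~\ref{sec:theory}.

A \emph{deletion rule} is the law of a lifetime $T\in\{1,2,\dots,\infty\}$. In
round $t\ge1$ the learner draws $n$ independent trajectories from
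$P(\theta_{t-1})$. Each receives an independent lifetime $T$ and belongs to the
buffers $B_t,\dots,B_{t+T-1}$. The learner then computes
\begin{equation}\label{eq:erm}
\theta_t=\arg\min_\theta\sum_{Z\in B_t}\ell(\theta;Z)+\lambda R(\theta).
\end{equation}
Write $S_k=\Pr(T\ge k)$ and $m_t=S_1+\dots+S_t$, so that $\E|B_t|=nm_t$. We call
the rule \emph{finite} if $m:=\E T<\infty$, that is, if its expected buffer size
stays bounded.

Random deletion, implemented by independent coin flips, has
$S_k=\alpha^{k-1}$ with $\alpha\in[0,1)$. Stale deletion is a sliding window, so
$T$ is constant. No deletion is $T=\infty$. The uniform deletion of \cite{bgos}
resamples from a complete archive and is not a rule in our sense.

We will see that $\sqrt n(\theta_t-\theta_\star)$ has a centered Gaussian limit
$e_t$ as $n\to\infty$, where $\theta_\star$ is an equilibrium of the loop. We
judge a rule by
\[
V_t:=m_t\cov(e_t).
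\]
The asymptotic covariance of $\theta_t$ is $V_t/\E|B_t|$, so comparing $V_t$
compares rules at equal buffer size. The goal is to make $V_t$ small for large
$t$ without knowing $P$.

\section{MAIN METHOD}

\emph{Harmonic deletion} is the rule $S_k=1/k$. Algorithm~\ref{alg} implements
it with one counter per trajectory. Its expected buffer size is $nh_t$, where
$h_t=\sum_{k\le t}1/k\sim\log t$. If the buffer must stay bounded, one can
replace $T$ by $\min(T,L)$. We call this \emph{harmonic deletion with cutoff
$L$}.

\begin{algorithm}
\caption{Training with harmonic deletion}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} universal policy $K$, weights $\theta_0$, batch size $n$.
\State Start with an empty buffer.
\For{$t=1,2,\dots$}
\State Store $n$ labeled trajectories of $K(\phi_{\theta_{t-1}})$.
\State Fit $\theta_t$ to the buffer by \eqref{eq:erm}.
\State Delete each trajectory independently, with probability $1/(k+1)$ if it
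has been used in $k$ rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

Table~\ref{tab:survival} compares the two survival curves. Harmonic deletion
removes young trajectories faster and old ones far more slowly. Every dyadic
range of ages then holds about the same share of the buffer.

\begin{table}
\centering
\begin{tabular}{lccccc}
\toprule
Round of use $k$ & 1 & 2 & 5 & 20 & 50\\
\midrule
Random, $\alpha=0.8$ & 1 & 0.8 & 0.41 & 0.014 & 0.00002\\
Harmonic & 1 & 0.5 & 0.2 & 0.05 & 0.02\\
\bottomrule
\end{tabular}
\caption{Survival probabilities $S_k$.}\label{tab:survival}
\end{table}

\section{Data Deletion Near an Equilibrium}\label{sec:theory}

\begin{remark}[Relation to the empirical setting]
The model retains the feedback and the repeated deletion of \cite{bgos}, but it
is idealized. Losses are convex and minimized exactly, the loop starts at an
equilibrium, and $n\to\infty$ is taken before $t\to\infty$. Our bound on the
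approach to the long-run limit is $O(1/\log t)$. We report no experiments and
make no claim about neural networks trained for a few rounds.
\end{remark}

\emph{Setup.} Let $\theta_0=\theta_\star$, and let
$g(Z)=\nabla\ell(\theta_\star;Z)$. For $Z\sim P(\theta)$, denote the mean and
covariance of $g(Z)$ by $\bar g(\theta)$ and $\Gamma(\theta)$, and the mean of
$\nabla^2\ell(\theta_\star;Z)$ by $H(\theta)$.

\begin{assumption}\textbf{(Smooth convex loss)}
Each $\ell(\cdot;Z)$ is convex and $C^2$. Uniformly in $Z$, its Hessian is
Lipschitz, and its gradient and Hessian at $\theta_\star$ are bounded. The
function $R:\R^d\to\R$ is strongly convex and $\lambda>0$ is fixed.
\end{assumption}

\begin{assumption}\textbf{(Regular equilibrium)}
We have $\bar g(\theta_\star)=0$. At $\theta_\star$, the map $\bar g$ is
differentiable, and $H(\cdot),\Gamma(\cdot)$ are continuous with positive
definite values $H,\Gamma$.
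\end{assumption}

Both assumptions are in force throughout. Define
\[
A=-H^{-1}\nabla\bar g(\theta_\star),\qquad \Sigma=H^{-1}\Gamma H^{-1}.
\]
The matrix $A$ is the first-order response of the refitted estimator to the
deployed one. We do not assume that it is a contraction. The excess test loss
under $P(\theta_\star)$, multiplied by $\E|B_t|$, has a limit law with mean
$\frac12\tr(HV_t)$, so our covariance bounds also compare test losses.

Call $A$ \emph{admissible} if it has no eigenvalue in $[1,\infty)$. Its
\emph{margin} $\gamma$ is then the largest number in $(0,1]$ such that
$\operatorname{dist}(1/a,[0,1])\ge\gamma$ for all eigenvalues $a\ne0$. Put
\[
Q(x)=(I-xA)^{-1},\qquad V_\star=\int_0^1Q(x)\Sigma Q(x)^\top dx.
\]
Constants denoted by $C$ depend only on $A$ and $\Sigma$. All proofs are in the
Appendix.

\begin{theorem}[Error of harmonic deletion]\label{thm:harm}
Let $A$ be admissible. Harmonic deletion satisfies
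$\norm{V_t-V_\star}\le C/h_t$. With a cutoff $L$ such that $h_L\ge10/\gamma$,
$V_t$ converges to a limit within $C/h_L$ of $V_\star$.
\end{theorem}

\begin{theorem}[Tuning gains at most $\pi$]\label{thm:pi}
Consider any finite rule, or no deletion. If $A$ is admissible, then for all
$v\in\R^d$,
\begin{equation}\label{eq:pi}
v^\top V_\star v\le\pi\liminf_{t\to\infty}v^\top V_tv .
\end{equation}
If $A$ is not admissible, then $\tr V_t\to\infty$.
\end{theorem}

\emph{Proof Sketch.} Let $w(z)=m^{-1}\sum_kS_kz^k$. When the loop is stable, the
long-run covariance is an average of $Q(w)\Sigma Q(w)^*$ over the unit circle,
with a weight that is a mixture of Fej\'er kernels. For the harmonic curve, $w$
maps the disc into a thin neighborhood of $[0,1]$ and spreads this weight almost
uniformly along it. For any finite rule, the substitution $x=w(r)$ writes
$V_\star$ as an integral along a radius. Hilbert's inequality, applied to each
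lifetime separately, bounds the radius by the circle. \hfill$\blacksquare$

The formula for $V_\star$ has an informal reading. Suppose a fraction $x$ of the
buffer is renewed many times during the life of a given trajectory. That
fraction reacts to the noise of the trajectory and multiplies it by
$(I-xA)^{-1}$. Under harmonic deletion, $x$ is nearly uniform on $[0,1]$ across
the stored trajectories.

The next result shows that robustness forces this behavior. For a finite rule
define
\[
\delta=\sup_k kS_k/m .
\]
Thus $\delta$ is small when no single scale of ages holds much of the buffer.

\begin{theorem}[The factor $\pi$ is optimal]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C_0$ with the following property. For
each $\varepsilon\in(0,\frac12)$ there is an admissible instance of margin at
least $\varepsilon$ on which every finite rule with bounded $V_t$ has
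$\delta\le C_0\varepsilon$.
\item[(b)] On any admissible instance, a finite rule with $\delta\le\gamma/10$
satisfies $\norm{\lim_tV_t-V_\star}\le C\delta$.
\item[(c)] For each $\rho<\pi$ there are two admissible instances with
$H=\Sigma=I$ such that every finite rule fails on one of them. Either
$\tr V_t\to\infty$ on the first, or $\lim_t\tr V_t$ on the second exceeds
$\rho$ times its value for the rule $T=1$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:harm} and~\ref{thm:pi}, a large cutoff achieves any factor
above $\pi$ on any finite set of admissible instances. By (c), no factor below
$\pi$ can be guaranteed even on pairs. Long lifetimes are also unavoidable. If
$T\le L$, summing $S_k\le\delta m/k$ gives $\delta\ge1/h_L$, with equality only
for harmonic deletion with cutoff $L$. Hence the maximal lifetime needed to
stabilize all loops of margin at least $\varepsilon$ is
$\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.

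The second instance in (c) has a strongly non-normal Jacobian and a competitor
with short lifetimes. Without these two features the factor $\pi$ disappears.

\begin{theorem}[Normal feedback]\label{thm:normal}
Let $A$ be admissible and $\tilde A=\Sigma^{-1/2}A\Sigma^{1/2}$. Consider any
finite rule.
\begin{enumerate}
\item[(a)] If $\tilde A$ is normal, then
\[
\liminf_t\tr(\Sigma^{-1}V_t)\ge\tr(\Sigma^{-1}V_\star)-C/m .
\]
\item[(b)] If $\tilde A$ is symmetric and $\norm{\tilde A}_{\rm op}<1$, then
$V_\star=(I-A)^{-1}\Sigma$ and $\norm{\lim_tV_t-V_\star}\le C/m$.
\end{enumerate}
\end{theorem}

\emph{Application to Ridge Regression.} Let the context $c$ be a uniform sign.
When $\theta$ is deployed, let the features be $X=c\,\psi(\theta)+\eta$, where
$\eta$ is uniform on $\{\pm1\}^d$ and independent of $c$, and
$\psi(\theta)=A\theta/\sqrt{1+|\theta|^2}$. The deployed estimator thus controls
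how the features reveal the context. Take
$\ell(\theta;X,c)=\frac12(\theta^\top X-c)^2$ and $R(\theta)=|\theta|^2$. With
$\theta_\star=0$ we have $\bar g=-\psi$, $\Gamma(\theta)=I$ and
$H(\theta)=I+\psi\psi^\top$. So \emph{every} real matrix $A$ occurs, with
$H=\Sigma=I$.

\begin{corollary}\label{cor}
In this model let
$A=\bigl(\begin{smallmatrix}\mu&-b\\ b&\mu\end{smallmatrix}\bigr)$ with $b>0$,
and put $a=\mu+ib$. The limit of $\frac12\tr V_t$ is
\[
\frac{\arg(1-\bar a)}{b}\qquad\text{and}\qquad
\frac{1+\alpha}{2(1-\mu)-(1-\alpha)|1-a|^2}
\]
for harmonic and random deletion respectively. The argument is taken in
$(0,\pi)$, and the second value is $\infty$ if its denominator is not positive.
Moreover:
\begin{enumerate}
\item[(i)] If $\mu=0$, random deletion is worse by a factor of more than
$2b/\pi$, whatever $\alpha$ is.
\item[(ii)] If $\mu>1$, then $\E|e_t|^2\to0$ under harmonic deletion, while
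$\E|e_t|^2\to\infty$ under random deletion with any $\alpha$, stale deletion
with any window, and no deletion.
\end{enumerate}
\end{corollary}

Table~\ref{tab:ridge} evaluates these formulas. Random deletion can be slightly
better when the feedback is almost symmetric, and falls behind as the rotation
grows. In case (ii), deleting data helps even a learner with unlimited memory.

\begin{table}
\centering
\begin{tabular}{lcccc}
\toprule
$a$ & Harmonic & $\alpha=0.5$ & $\alpha=0.8$ & $\alpha=0.9$\\
\midrule
$0.5+0.1i$ & 1.97 & \textbf{1.72} & 1.90 & 1.95\\
$0.5+0.5i$ & \textbf{1.57} & 2.00 & 2.00 & 2.00\\
$i$ & \textbf{0.79} & 1.50 & 1.13 & 1.06\\
$4i$ & \textbf{0.33} & $\infty$ & $\infty$ & 6.33\\
$2+i$ & \textbf{2.36} & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Limiting excess test loss times buffer size.}\label{tab:ridge}
\end{table}

\section{Conclusion}

We asked which survival curve makes the best use of a buffer that is filled by
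the estimator being trained. Near an equilibrium, the curve $1/k$ is within a
factor $\pi$ of every finite rule, and no finite rule has a better guarantee. We
have not compared it with rules of infinite mean other than no deletion, or with
rules that inspect the data or change from round to round. The behavior at a
fixed batch size and far from equilibrium also remains open.

\appendix

We write $\avg{\cdot}$ for the mean over $z=e^{i\omega}$,
$\omega\in[-\pi,\pi]$. Matrix norms are Frobenius norms unless marked. For a
power series, $\norm{\sum_j f_jz^j}_{H^2}^2=\sum_j\norm{f_j}^2$, and for a random
vector, $\norm{e}_{L^2}^2=\E|e|^2$. We use four known results.

\emph{Convexity lemma} \cite[Basic Corollary]{hjort}. Suppose random convex
functions equal $\frac12y^\top\Omega y+U_n^\top y+o_P(1)$ at each $y$, where
$\Omega\succ0$ and $U_n$ is bounded in probability. Then their minimizers equal
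$-\Omega^{-1}U_n+o_P(1)$.

\emph{Hilbert's inequality} \cite[Ch.~IX]{hlp}. A power series satisfies
$\int_0^1|f(r)|^2dr\le\pi\norm{f}_{H^2}^2$. The Laplace transform $\hat f$ of
$f\in L^2(0,\infty)$ satisfies
$\int_0^\infty|\hat f|^2\le\pi\int_0^\infty|f|^2$. Both extend to vectors by
summing over coordinates.

\emph{Wiener's lemma} \cite[Ch.~VI]{zygmund}. If a power series has absolutely
summable coefficients and no zero in the closed unit disc, its reciprocal has
absolutely summable coefficients.

\emph{Bloch's theorem} \cite[Ch.~XII]{conway}. There is an absolute $b_0>0$ such
that the image of a function $f$ analytic on $|z-z_0|<r$ contains an open disc
of radius $b_0r|f'(z_0)|$.

\subsection{The limiting covariance}

\begin{lemma}[Gaussian limit]\label{lem:clt}
For every rule and every $t$, $\sqrt n(\theta_t-\theta_\star)$ converges in law
to $e_t$, where
\begin{equation}\label{eq:rec}
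m_te_t=A\sum_{k=1}^{t-1}S_ke_{t-k}+\zeta_t ,
\end{equation}
\[
\zeta_t=\sum_{s=1}^t\ \sum_{t-s<\tau\le\infty}\sqrt{\Pr(T=\tau)}\,\xi_{s,\tau},
\]
and the $\xi_{s,\tau}$ are independent $\mathcal N(0,\Sigma)$ vectors.
\end{lemma}

\begin{proof}
Fix a horizon $t_0$. Let $Z_{s,i}$ and $T_{s,i}$ be the data and lifetimes of
round $s$. Set $\hat e_s=\sqrt n(\theta_s-\theta_\star)$,
\[
Y_{s,t}=\frac1{\sqrt n}\sum_{i=1}^n
\mathbf 1\{T_{s,i}>t-s\}\bigl(g(Z_{s,i})-\bar g(\theta_{s-1})\bigr),
\]
and $Y_s=(Y_{s,t})_{s\le t\le t_0}$. Suppose inductively that
$\hat e_0,\dots,\hat e_{t-1}$ are bounded in probability and that
$Y_1,\dots,Y_{t-1}$ converge jointly to independent Gaussians.

Given the earlier rounds, $Y_t$ is a normalized sum of i.i.d.\ bounded centered
vectors. Its $(j,k)$ covariance block is
$S_{\max(j,k)-t+1}\Gamma(\theta_{t-1})$, and $\Gamma(\theta_{t-1})\to\Gamma$ in
probability. Its conditional characteristic function therefore converges in
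probability to that of a fixed Gaussian. This extends the joint convergence to
$Y_t$.

By Taylor's theorem and the conditional law of large numbers, the objective in
\eqref{eq:erm} at $\theta_\star+y/\sqrt n$, minus its value at $\theta_\star$, is
\[
\tfrac12m_ty^\top Hy
+y^\top\sum_{s\le t}\bigl(Y_{s,t}-S_{t-s+1}HA\hat e_{s-1}\bigr)+o_P(1).
\]
The convexity lemma gives
\[
m_t\hat e_t=A\sum_{k<t}S_k\hat e_{t-k}-H^{-1}\sum_{s\le t}Y_{s,t}+o_P(1),
\]
which closes the induction. For $t\le t'$, the noise terms at times $t$ and $t'$
have limiting covariance $\sum_{s\le t}S_{t'-s+1}\Sigma$. This equals
$\cov(\zeta_t,\zeta_{t'})$.
\end{proof}

For a finite rule put $p_k=S_k/m$. These numbers are nonincreasing and sum to
one. Define
\begin{gather*}
w(z)=\sum_{k\ge1}p_kz^k,\qquad G(z)=Q(w(z))=\sum_{j\ge0}G_jz^j,\\
D_\tau(z)=1+z+\dots+z^{\tau-1},\qquad J=\E|D_T|^2/m ,
\end{gather*}
where $G$ is expanded at $z=0$. Let $M_{\tau,j}$ be the coefficient of $z^j$ in
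$GD_\tau$, and let
\[
W=\frac1m\,\E\sum_{j\ge0}M_{T,j}\Sigma M_{T,j}^\top .
\]
For arbitrary $A$ we regard $W$ and $V_\star$ as quadratic forms with values in
$[0,\infty]$. Since $\norm{Q(x)}\ge1/|1-xa|$ for each eigenvalue $a$, we have
$\tr V_\star=\infty$ if $A$ is not admissible. Call the rule \emph{stable} if
$\det(I-w(z)A)\ne0$ for $|z|\le1$.

\begin{lemma}[Radius against circle]\label{lem:hilbert}
For every finite rule, every $A$ and every $v$,
$v^\top V_\star v\le\pi\,v^\top Wv$.
\end{lemma}

\begin{proof}
Let $f=\Sigma^{1/2}G^\top v$, so that
$v^\top Wv=m^{-1}\E\norm{fD_T}_{H^2}^2$. We may assume this is finite. As
$D_\tau$ has no zero in the open disc, $f$ is analytic there and agrees with the
meromorphic function $\Sigma^{1/2}Q(w)^\top v$.

For $k\le\tau$ the coefficient of $r^{k-1}$ in $D_\tau(r)^2$ is $k$, and the
other coefficients are nonnegative. Hence, for $0\le r<1$,
\[
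mw'(r)=\E\sum_{k=1}^Tkr^{k-1}\le\E D_T(r)^2 .
\]
The map $w$ is an increasing bijection of $[0,1]$. Substituting $x=w(r)$ and
applying Hilbert's inequality gives
\begin{align*}
v^\top V_\star v&=\int_0^1|f(r)|^2w'(r)\,dr\\
&\le\frac1m\E\int_0^1|f(r)D_T(r)|^2dr\le\pi\,v^\top Wv .
\end{align*}
\end{proof}

\begin{lemma}[Long-run covariance]\label{lem:cov}
Every finite rule satisfies $\liminf_tv^\top V_tv\ge v^\top Wv$. If it is
stable, then
\begin{equation}\label{eq:spec}
V_t\to W=\avg{J\,Q(w)\Sigma Q(w)^*}.
\end{equation}
Otherwise $\tr V_t\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, the coefficient $N_j$ of
$\sqrt{\Pr(T=\tau)}\,\xi_{s,\tau}$ in $e_{s+j}$ solves
\[
m_{s+j}N_j=A\sum_{k=1}^jS_kN_{j-k}+\mathbf 1\{j<\tau\}I .
\]
By induction on $j$, $N_j\to M_{\tau,j}/m$ as $s\to\infty$. Fatou's lemma gives
the first claim.

Suppose the rule is stable. Wiener's lemma, applied to the determinant, gives
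$\sum_j\norm{G_j}<\infty$. Parseval's identity gives the equality in
\eqref{eq:spec}, and $W$ is finite because $\avg{J}=1$. Add $(m-m_t)e_t$ to both
sides of \eqref{eq:rec} and solve the resulting convolution equation:
\begin{equation}\label{eq:pert}
e_t=u_t+\frac1m\sum_{j=0}^{t-1}(m-m_{t-j})G_je_{t-j},
\end{equation}
where $u_t=m^{-1}\sum_{j<t}G_j\zeta_{t-j}$. Moreover
\begin{equation}\label{eq:u}
m\cov(u_t)=\frac1m\E\sum_{j<t}M_{T,j}\Sigma M_{T,j}^\top ,
\end{equation}
which increases to $W$. By dominated convergence,
$\sum_{j<t}(m-m_{t-j})\norm{G_j}\to0$. Hence
$\norm{e_t-u_t}_{L^2}\le o(1)\max_{s\le t}\norm{e_s}_{L^2}$. This shows first
that $\norm{e_t}_{L^2}$ is bounded and then that $V_t\to W$.

It remains to show that $\tr W<\infty$ implies stability. In that case
$GD_\tau\in H^2$ for each $\tau$ in the support of $T$. So $G$ is analytic in the
open disc and $(I-wA)G=I$ there. Lemma~\ref{lem:hilbert} shows that $A$ is
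admissible, which excludes a zero of the determinant at $z=1$. Suppose
$aw(z_0)=1$ for an eigenvalue $a$, with $|z_0|=1$ and $z_0\ne1$. Since
$w=z\E D_T/m$, some $\tau$ in the support has $D_\tau(z_0)\ne0$. Since
$\E T<\infty$, the function $w=z(1-\E z^T)/(m(1-z))$ is Lipschitz near $z_0$.
Therefore $\norm{(GD_\tau)(rz_0)}$ is at least a positive multiple of
$(1-r)^{-1}$ as $r\uparrow1$. But an $H^2$ function is $O((1-r)^{-1/2})$ by the
Cauchy--Schwarz inequality, a contradiction.
\end{proof}

The next proof splits a series with monotone coefficients at $k=1/\omega$, a
classical device \cite[Ch.~V]{zygmund}.

\begin{lemma}[Rules with small $\delta$]\label{lem:flat}
Let $A$ be admissible and $\delta\le\gamma/10$. Then the rule is stable,
$\norm{G(z)}\le C$ for $|z|\le1$, and $\norm{W-V_\star}\le C\delta$.
\end{lemma}

\begin{proof}
Put $x_k=p_1+\dots+p_k$, with $x_0=h_0=0$. For $0<\omega\le\pi$ let
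$j=\lfloor1/\omega\rfloor$. Using $kp_k\le\delta$, and summation by parts for
the terms $k>j$,
\begin{equation}\label{eq:thin}
|w(e^{i\omega})-x_j|\le\sum_{k\le j}kp_k\omega+\frac{p_{j+1}}{\sin(\omega/2)}
\le(1+\pi)\delta .
\end{equation}
Negative $\omega$ follow by conjugation. So $w$ maps the circle into the closed
$\gamma/2$-neighborhood $\mathcal U$ of $[0,1]$. Since $\mathcal U$ is convex,
the Poisson formula shows that $w$ maps the disc into it as well. On
$\mathcal U$ the matrix $Q$ exists and is bounded, and $\Lambda=Q\Sigma Q^*$ is
$C$-Lipschitz. This proves the first two claims.

Write $J=\sum_\tau\nu_\tau F_\tau$, where $\nu_\tau=\tau\Pr(T=\tau)/m$ and
$F_\tau=|D_\tau|^2/\tau$. The Fej\'er kernel $F_\tau$ has mean one and is at most
$\min\{\tau,\pi^2/(\tau\omega^2)\}$. Also
\[
|x_j-x_\tau|\le\delta|h_j-h_\tau|\le\delta\bigl(2+|\log(\tau\omega)|\bigr).
\]
Because $\int_0^\infty|\log y|\min\{1,\pi^2/y^2\}\,dy<\infty$, this and
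\eqref{eq:thin} give $\avg{F_\tau|w-x_\tau|}\le C\delta$ for all $\tau$. By
\eqref{eq:spec},
\[
\Bigl\lVert W-\sum_\tau\nu_\tau\Lambda(x_\tau)\Bigr\rVert\le C\delta .
\]
Finally, $\nu_\tau=\tau(p_\tau-p_{\tau+1})$, so
$\sum_{k<\tau}\nu_k=x_\tau-\tau p_\tau$ and
$\sum_{k\le\tau}\nu_k=x_\tau-\tau p_{\tau+1}$. These partial sums cut $[0,1)$
into intervals of lengths $\nu_\tau$, and the $\tau$th interval lies within
$\delta$ of $x_\tau$. Hence $\sum_\tau\nu_\tau\Lambda(x_\tau)$ is within
$C\delta$ of $\int_0^1\Lambda=V_\star$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:harm}--\ref{thm:sharp}}

\emph{Proof of Theorem~\ref{thm:harm}.} With cutoff $L$ we have $m=h_L$ and
$\delta=1/h_L$, so Lemmas~\ref{lem:cov} and~\ref{lem:flat} apply.

For the rule without cutoff, it suffices to consider $t$ with
$h_t\ge10/\gamma$. Up to round $t$ the rule agrees with the rule with cutoff
$t$. Let $T,m,w,G,W,u_t$ refer to the latter, so that $m=m_t=h_t$. Since
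$G'=w'GAG$, Lemma~\ref{lem:flat} gives
\[
\sum_jj^2\norm{G_j}^2=\norm{G'}_{H^2}^2\le C\norm{w'}_{H^2}^2=Ct/m^2 .
\]
We have $h_t-h_{t-j}\le-\log(1-j/t)$, and $-\log(1-x)/x$ is increasing on
$(0,1)$. Hence
\[
\sum_{j=1}^{t-1}\frac{(h_t-h_{t-j})^2}{j^2}
\le\frac1t\int_0^1\frac{\log^2(1-x)}{x^2}\,dx\le\frac Ct .
\]
The term $j=0$ in \eqref{eq:pert} vanishes. By the Cauchy--Schwarz inequality,
\[
\norm{e_t-u_t}_{L^2}\le Ch_t^{-2}\max_{s<t}\norm{e_s}_{L^2}.
\]
By \eqref{eq:u}, $\norm{u_t}_{L^2}^2\le\tr W/h_t\le C/h_t$. Induction on $t$ now
shows that $\norm{e_t}_{L^2}$ is bounded. It follows that
$\norm{V_t-m\cov(u_t)}\le Ch_t^{-3/2}$.

It remains to bound the terms $j\ge t$ missing from \eqref{eq:u}. For
$\tau\le t$ we have $|D_\tau|\le\tau$ on the circle and
$\norm{D_\tau'}_{H^2}^2\le\tau^3$. Therefore
\[
\sum_{j\ge t}\norm{M_{\tau,j}}^2\le\frac{\norm{(GD_\tau)'}_{H^2}^2}{t^2}
\le\frac{C(\tau^2t+\tau^3)}{t^2}\le\frac{C\tau^2}{t}.
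\]
Since $\E T^2=\sum_{k\le t}(2k-1)/k\le2t$, we get
$\norm{W-m\cov(u_t)}\le C/h_t$. Lemma~\ref{lem:flat} gives
$\norm{W-V_\star}\le C/h_t$, and the theorem follows. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:pi}.} We prove \eqref{eq:pi} for arbitrary $A$.
This includes the last claim, where $\tr V_\star=\infty$. For finite rules,
combine Lemmas~\ref{lem:hilbert} and~\ref{lem:cov}.

Without deletion, \eqref{eq:rec} gives
\begin{equation}\label{eq:keep}
te_t=\sum_{s=1}^t\Bigl(\prod_{j=s}^{t-1}(I+A/j)\Bigr)\xi_{s,\infty}.
\end{equation}
The product tends to $e^{yA}$ when $t\to\infty$ and $s/t\to e^{-y}$. By Fatou's
lemma, $\liminf_tv^\top V_tv\ge\int_0^\infty|f|^2$, where
$f(y)=e^{-y/2}\Sigma^{1/2}e^{yA^\top}v$. We may assume $f\in L^2$. Then
$\hat f(p)=\Sigma^{1/2}((p+\frac12)I-A^\top)^{-1}v$ for large $p$, and by
analytic continuation for all but finitely many $p>0$. The substitution
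$x=1/(p+\frac12)$ and Hilbert's inequality give
\[
v^\top V_\star v=\int_{1/2}^\infty|\hat f(p)|^2dp\le\pi\int_0^\infty|f|^2 .
\]
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:sharp}.} Part (b) follows from
Lemmas~\ref{lem:cov} and~\ref{lem:flat}. For (a) and (c) we use the ridge model,
so only $A$ has to be specified.

(a) Let $\mathcal G$ be the set of points $\varepsilon(j+ik)$ in the open unit
disc, where $j,k$ are integers and $k\ne0$. It is closed under conjugation, so
some real matrix $A$ has spectrum $\{1/x:x\in\mathcal G\}$. Its margin is at
least $\varepsilon$. A finite rule with bounded $V_t$ is stable, so $w$ maps the
open unit disc into itself and omits $\mathcal G$. Its image therefore contains
no open disc of radius $2\varepsilon$. By Bloch's theorem,
$b_0(1-r)w'(r)\le2\varepsilon$ for $0\le r<1$. At $r=1-1/(2k)$,
\[
(1-r)w'(r)\ge\frac{p_k}{2k}\sum_{j\le k}jr^{j-1}\ge\frac{kp_k}{8}.
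\]
Hence $\delta\le16\varepsilon/b_0$.

(c) Let $c_j=(j+3)^{-1/2}$ for $0\le j\le N$. Then $\sum_jc_j^2\sim\log N$, while
\[
\sum_{j,k}\frac{c_jc_k}{j+k+5}\ge
\iint_{[3,N+4]^2}\frac{dx\,dy}{\sqrt{xy}\,(x+y)}\sim\pi\log N .
\]
Fix $N$ so that the ratio of these sums exceeds $\rho$. On an orthonormal basis
$v_{\rm in},v_0,\dots,v_N,v_{\rm out}$, define the nilpotent matrix
\begin{gather*}
Av_{\rm in}=\beta v_0,\qquad Av_{\rm out}=0,\\
Av_j=\beta c_jv_{\rm out}+v_{j+1}\quad(0\le j\le N),
\end{gather*}
where $v_{N+1}=0$. One entry of $Q(x)$ is $\beta^2\sum_jc_jx^{j+2}$. All others
are polynomials with coefficients $O(\beta)$ as $\beta\to\infty$. Thus
\[
\tr V_\star=\beta^4\sum_{j,k}\frac{c_jc_k}{j+k+5}+O(\beta^2).
\]
The rule $T=1$ has limiting trace
$\sum_j\norm{A^j}^2=\beta^4\sum_jc_j^2+O(\beta^2)$. Fix $\beta$ so that the ratio
of the two traces exceeds $\rho$. This is the second instance. By (b), there is
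$\delta_0>0$ such that the ratio still exceeds $\rho$ when $V_\star$ is replaced
by $\lim_tV_t$ for any finite rule with $\delta\le\delta_0$. Take the first
instance from (a), with $C_0\varepsilon\le\delta_0$. Every finite rule with
$\delta>\delta_0$ is unstable on it, and so $\tr V_t\to\infty$ by
Lemma~\ref{lem:cov}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:normal}}

A linear change of coordinates in \eqref{eq:rec} reduces the theorem to
$\Sigma=I$ and $A=\tilde A$. By Lemma~\ref{lem:cov} we may assume that the rule
is stable. In (b) this is automatic, since $|w|\le1$. A unitary matrix that
diagonalizes $A$ also diagonalizes $W$ and $V_\star$. The entries belonging to an
eigenvalue $a$ are, respectively,
\[
\sigma(a)=\Bigl\langle\frac{J}{|1-aw|^2}\Bigr\rangle,\qquad
\kappa(a)=\int_0^1\frac{dx}{|1-ax|^2}.
\]
Put $y_1=|1-aw|^2$ and $y_2=|1-\bar aw|^2$. Let $q=\log(y_1/y_2)/(y_1-y_2)$ be
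the reciprocal of their logarithmic mean, with $q=1/y_1$ when $y_1=y_2$.

\begin{lemma}[An identity for all stable rules]\label{lem:id}
We have $\avg{Jq}=\kappa(a)-\avg{q\re w}$.
\end{lemma}

\begin{proof}
Note that
$\sin k\omega\cot\frac\omega2-\cos k\omega
=\sin((k-\frac12)\omega)/\sin\frac\omega2$.
The sum of these terms over $1\le k\le\tau$ is $|D_\tau|^2$. Averaging over the
lifetime gives
\begin{equation}\label{eq:J}
J=\im w\,\cot(\omega/2)-\re w .
\end{equation}
Define $\Phi=w/(1-aw)$ if $a$ is real, and otherwise
\[
\Phi=\frac{\log(1-\bar aw)-\log(1-aw)}{a-\bar a},
\]
with logarithms vanishing at $z=0$. By stability, $\Phi$ is analytic in the disc
and continuous on its closure. Since $\Phi(0)=0$ and
$\Phi'=w'/((1-aw)(1-\bar aw))$, its coefficients are real and
$\Phi(1)=\kappa(a)$. Moreover $\im\Phi=q\im w$. This is immediate for real $a$,
and otherwise follows from $y_1-y_2=4\im a\,\im w$.

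Comparing Fourier coefficients gives, for $0<r<1$,
\[
\Bigl\langle\im\Phi\cdot\frac{2r\sin\omega}{1-2r\cos\omega+r^2}\Bigr\rangle
=\Phi(r).
\]
The fraction is at most $|\cot(\omega/2)|$ in modulus. The function $q$ is
bounded on the circle, and $|\im w\cot(\omega/2)|\le J+1$ by \eqref{eq:J}.
Dominated convergence as $r\uparrow1$ yields
$\avg{q\im w\cot(\omega/2)}=\kappa(a)$. Now use \eqref{eq:J} again.
\end{proof}

We will also use $\avg{|w|^2}=\sum_kp_k^2\le p_1=1/m$.

\emph{Real $a$.} Here $\sigma(a)=\avg{Jq}$. Since $\re\Phi=q(\re w-a|w|^2)$ has
mean zero, Lemma~\ref{lem:id} gives
\[
\sigma(a)=\frac1{1-a}-a\Bigl\langle\frac{|w|^2}{|1-aw|^2}\Bigr\rangle ,
\qquad\kappa(a)=\frac1{1-a}.
\]
So $\sigma(a)\ge\kappa(a)$ for $a\le0$, and
$|\sigma(a)-\kappa(a)|\le|a|/((1-|a|)^2m)$ for $|a|<1$. This proves (b), and
handles the real eigenvalues in (a).

\emph{Nonreal $a$.} The map $\omega\mapsto-\omega$ preserves $J$ and exchanges
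$y_1$ and $y_2$. The harmonic mean is at most the logarithmic mean, so
\[
\sigma(a)=\tfrac12\avg{J(y_1^{-1}+y_2^{-1})}\ge\avg{Jq}
=\kappa(a)-\avg{q\re w}.
\]
To bound the last term uniformly in the rule, regard $y_1,y_2,q$ and
\[
\chi=-\log(y_1y_2)-2(a+\bar a)\re w
\]
as functions of a point $w$ of the closed unit disc, other than $1/a$ and
$1/\bar a$. The functions $y_1,y_2$ have no common zero, so $\max(y_1,y_2)$ lies
between two positive constants. Therefore
\[
q\le C\bigl(1+|\log(y_1/y_2)|\bigr)\le C_1\chi+C_2 ,
\]
where $C_1,C_2$ depend only on $a$. So $(q-1)\re w-C_1\chi$ is bounded above.
Near $w=0$ it is $O(|w|^2)$, because $q=1+O(|w|)$ and $\chi=O(|w|^2)$.
Consequently
\[
q\re w\le\re w+C_1\chi+C|w|^2 .
\]
Now substitute $w=w(z)$. By stability, $\re w$ and $\chi$ are harmonic in the
disc and continuous on its closure. They vanish at $z=0$, so they have mean zero.
Thus $\avg{q\re w}\le C/m$. Summing over the eigenvalues proves (a).
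\hfill$\blacksquare$

\subsection{Ridge Regression calculations}

We prove Corollary~\ref{cor}. The matrix $A$ is normal and admissible, with
eigenvalues $a$ and $\bar a$. For harmonic deletion, Theorem~\ref{thm:harm} and
partial fractions give
\[
\tfrac12\tr V_t\to\kappa(a)=\frac{\log(1-\bar a)-\log(1-a)}{a-\bar a}
=\frac{\arg(1-\bar a)}{b}.
\]
For random deletion, the $k$th Fourier coefficient of $J$ is
$\E(T-|k|)^+/m=\alpha^{|k|}$. With $\beta=\alpha+(1-\alpha)a$,
\[
J=\frac{1-\alpha^2}{|1-\alpha z|^2},\qquad
1-aw=\frac{1-\beta z}{1-\alpha z}.
\]
The rule is stable exactly when $|\beta|<1$, and then
$\sigma(a)=(1-\alpha^2)/(1-|\beta|^2)$. Expanding $|\beta|^2$ gives the stated
formula. For $\mu=0$ this value exceeds $1$, while
$\kappa(a)=\arctan(b)/b<\pi/(2b)$. This proves (i).

Let $\mu>1$. Under harmonic deletion, $\E|e_t|^2=\tr V_t/h_t\to0$. Random
deletion is unstable because $\re\beta>1$. If stale deletion with window $L$
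were stable, all roots $r_j$ of $f(z)=z^L-\frac aL\sum_{k=0}^{L-1}z^k$ would lie
in the open unit disc. Then
\[
\frac L2<\re\sum_j\frac1{1-r_j}=\re\frac{f'(1)}{f(1)}
=\frac{L-1}2+\frac{L+1}2\re\frac1{1-a},
\]
which is impossible because $\re(1-a)<0$. In both cases Lemma~\ref{lem:cov} gives
$\E|e_t|^2\to\infty$. Without deletion, the term $s=1$ of \eqref{eq:keep} gives
$\E|e_t|^2\ge t^{-2}\prod_{j<t}(1+\mu/j)^2$, which grows like $t^{2\mu-2}$. This
proves (ii). \hfill$\blacksquare$

\end{document}
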